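# Nested Parameter Sets of Fixed Complexity in Adaptive Model Predictive Control: Nearly Sharp Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control (MPC) commonly obtains recursive feasibility by bounding the $p$ unknown parameters with nested sets, and tractability by fixing the complexity $m$ of these sets. This paper studies the worst-case cost of imposing both requirements on a deterministic estimator, for large $p$ and $p^4\le m\le e^p$. Let $\Lambda=p/\ln m$, and let $c,C$ denote absolute constants.

For polytopes with $m$ vertices, we exhibit a stable plant with a measured disturbance and a noise-free output on which adaptation is all or nothing. Unless the initial polytope exceeds the prior ball by a factor $e^{c\Lambda}$, some eventually constant disturbance causes a permanent offset of order $\sqrt\Lambda$. The same order is achieved without adaptation. A factor $e^{C\Lambda\ln\ln m}$ permits zero offset.

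For projections of polytopes with $m$ facets and bounded noise, the best overestimation factor valid at all times and in all directions lies between $\frac14e^{c\Lambda}$ and $e^{C\Lambda(\ln\ln m)^2}$. Without nesting, $p+1$ vertices give a factor $p$. Finally, one extra scalar variable makes tube MPC for linear time-invariant systems recursively feasible without nested sets.

## 1 Introduction

Model predictive control (MPC) enforces state and input constraints by predicting with a model. When the model has unknown parameters, tube MPC imposes the constraints for every parameter in a given set [6]. This is conservative for constant parameters, because measurements rule out much of that set. Adaptive MPC therefore shrinks the set online [10,15,17].

The exact feasible solution set (FSS) becomes more complex as data accumulate, so it is replaced by an outer bound. Two requirements are customary. The bound should have fixed complexity, so that the MPC problem has fixed size. Successive bounds should also be nested, so that the previous solution remains feasible. Fixed facet normals are used in [11] and hypercubes in [8], and recent schemes [3,9] retain both requirements. Convergence of such bounds is proved in [11] under persistent excitation and stochastic assumptions. Zhang and Shi [17] intersect polytopes circumscribed about least-squares ellipsoids and impose the tube conditions at every vertex. They identify this approximation as the main limitation of their method, and ask how polytopes can bound the FSS both efficiently and tightly.

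In convex geometry, the approximation of a single body by a small polytope is well studied [1], and a simplex already achieves a factor linear in the dimension. Streaming versions are treated in [12,16], with guarantees that depend on the conditioning of the data. The closest lower bound known to us is in [12]. It concerns monotone ellipsoidal rounding of a growing convex hull, and is nearly linear in the dimension and logarithmic in the aspect ratio.

In this work we show that the two customary requirements, each inexpensive alone, have a nearly exponential cost together. Estimators are deterministic and data are worst case. With $p$ parameters, complexity $m$ and $\Lambda=p/\ln m$, the main results for large $p$ and $p^4\le m\le e^p$ are as follows.

1. **Vertex descriptions (Theorem 4, Corollary 8).** On a simple stable plant, nested polytopes with $m$ vertices improve the worst-case steady-state offset of non-adaptive control by at most a constant factor, unless their initial radius exceeds $e^{c\Lambda}$. With a noise-free output, radius $e^{C\Lambda\ln\ln m}$ suffices for zero offset.
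2. **General descriptions (Theorems 9 and 12, Corollary 13).** Under bounded noise, the optimal time-uniform overestimation factor of nested projections of $m$-facet polytopes is exponential in $\Lambda$, up to a factor $(\ln\ln m)^2$ in the exponent. The lower bound covers vertex lists, facet lists, zonotopes and constrained zonotopes.

Thus polynomial complexity and polynomial tightness are incompatible for nested polytopes. We also show that nesting can be removed from tube MPC, by adapting the convex combination of stored tubes in [14].

Section 2 formulates the problem. Sections 3 and 4 treat vertex descriptions and general descriptions. Section 5 presents the controller and a closed-loop comparison, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

The Euclidean norm and unit ball are $\|\cdot\|$ and $\mathbb B$. The convex hull of $X$ is $\mathrm{Co}(X)$, and $\mathrm{Aco}(X)=\mathrm{Co}(X\cup-X\cup\{0\})$. We write $X-X=\{x-x':x,x'\in X\}$. The orthogonal projection onto a subspace $E$ is $\Pi_E$. For subspaces $G\subseteq E$, we put $E\ominus G=E\cap G^\perp$. The symbols $c,C,p_0$ denote positive absolute constants.

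Given an integer $1\le b\le p+1$, let $L=\lceil (p+1)/b\rceil$. For $0\le i\le L$, let $F_i\subseteq\mathbb R^{p+1}$ be the span of the first $\min\{ib,p+1\}$ coordinate vectors.

### 2.2 Problem setup

Consider the system

$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k+w_k,\qquad w_k\in\mathcal W,\tag{1}$$

subject to $(x_k,u_k)\in\mathcal M$. The matrices are affine in $\theta\in\mathbb R^p$, the set $\mathcal W$ is compact and convex, and $\mathcal M$ is a convex polyhedron. The state is measured. As in [17], the constant parameter lies in a ball, normalized to $\Theta_0=\mathbb B$. The FSS is

$$\Theta_k=\{\theta\in\mathbb B:\ x_{j+1}-A(\theta)x_j-B(\theta)u_j\in\mathcal W\ \text{ for all } j<k\}.$$

**Definition 1.** An *estimator* is a deterministic rule that maps the data up to $x_k$ to a compact convex set $P_k\supseteq\Theta_k$. It is *nested* if $P_{k+1}\subseteq P_k$, and *$\alpha$-tight* if $P_k-P_k\subseteq\alpha(\Theta_k-\Theta_k)$. Both properties are required for all $k$ and all admissible data.

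Tightness means that the width of $P_k$ in every direction is at most $\alpha$ times that of $\Theta_k$. No limit is placed on the memory or running time of an estimator.

**Remark 2.** Without nesting, $p+1$ vertices give $\alpha=p$. Let $\Delta$ be a simplex of maximal volume in $\Theta_k$, taken in its affine hull of dimension $n\le p$. By maximality, all barycentric coordinates of points of $\Theta_k$ are at most one. These inequalities define a translate of $-n\Delta$.

The main lower bounds use the following instance of (1), with state $(d,y)\in\mathbb R^p\times\mathbb R$ starting at zero:

$$d_{k+1}=\omega_k,\qquad y_{k+1}=\theta^{*\top}d_k+u_k+e_k,\qquad \|\omega_k\|\le1,\quad |e_k|\le\bar e.\tag{2}$$

Here $d_k$ is a measured disturbance acting through unknown gains. The matrix $A(\theta)$ is nilpotent, so stabilization plays no role. The inputs may come from any fixed deterministic causal controller. Define the *back-off*

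$$\beta_k=\max_{\theta\in P_k}(\theta-\theta^*)^\top d_k.$$

If $\bar e=0$ and $y_{k+1}\le\bar y$ is enforced for all $\theta\in P_k$, then the true output satisfies $y_{k+1}\le\bar y-\beta_k$. The *offset* of an estimator is the supremum of $\limsup_k\beta_k$ over all $\theta^*\in\mathbb B$ and all eventually constant disturbances, with $\bar e=0$. The exact FSS has zero offset.

## 3 Uncertainty Estimation with Few Vertices

In this section $P_k$ has at most $m$ vertices. This is the relevant measure for [6,17], where each vertex contributes its own tube constraints.

### 3.1 Lower bound on the offset

A polytope with few vertices has sections of small codimension and small radius [4]. We force a nested estimator to incur this loss repeatedly, in directions about which it has learned nothing. Two standard facts are needed.

**Lemma 3.** *Let $E$ be a subspace of dimension $n$, and let $z_1,\dots,z_m\in\rho\mathbb B\cap E$ with $m\ge2$.*

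*(a) For every integer $q$ with $560\ln(2m)\le q\le n$, there is a $q$-dimensional subspace $G\subseteq E$ such that*

$$\Big|\frac nq(\Pi_Gz_i)^\top\Pi_Gz_j-z_i^\top z_j\Big|\le\frac{\rho^2}8\qquad\text{for all } i,j.\tag{3}$$

*(b) If $\mathrm{Co}(z_1,\dots,z_m)\supseteq\mathbb B\cap E$, then $\rho^2\ge n/(\pi\ln m)$.*

**Proof.** We use the Johnson–Lindenstrauss lemma as proved in [5]. Given $M$ points, $0<\epsilon<1$ and $4(\epsilon^2/2-\epsilon^3/3)^{-1}\ln M\le q\le n$, some map $\sqrt{n/q}\,\Pi_G$ with $\dim G=q$ preserves all squared distances within factors $1\pm\epsilon$. Apply this to the points $\pm z_j$ with $\epsilon=1/8$. Polarization gives (3).

For (b), let $g$ be a standard Gaussian vector in $E$. Then

$$\sqrt{2n/\pi}\le\mathbb E\|g\|\le\mathbb E\max_jg^\top z_j\le\rho\sqrt{2\ln m}.\qquad\blacksquare$$

**Theorem 4.** *Consider (2) with any $\bar e\ge0$, and a nested estimator with at most $m$ vertices and $P_0\subseteq R\mathbb B$. Let $\delta>0$ satisfy*

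$$\delta^2+\log_2(2R)\le\frac{p}{2300\ln m}.\tag{4}$$

*Then, for $\theta^*=0$ and $e_k\equiv0$, there is a disturbance that changes value at most $mp$ times and gives $\beta_k\ge\delta$ for all sufficiently large $k$.*

**Proof.** Since $R\ge1$, condition (4) gives $\Lambda\ge2300$. Put $\rho_i=2^{-i}R$, and let $I$ be the least nonnegative integer with $\rho_I\le\sqrt\Lambda/3$. Then $I\le\log_2(2R)$ and $\sum_{i<I}\rho_i^{-2}\le12/\Lambda$. Define

$$q_i=\big\lceil560\ln(2m)+72p\delta^2/\rho_i^2\big\rceil .$$

By (4),

$$\sum_{i<I}q_i\le(1122I+864\delta^2)\ln m\le p/2.\tag{5}$$

We construct the disturbance in rounds $i=0,\dots,I-1$. At the start of round $i$ there will be a subspace $E_i$ of dimension $n_i=p-\sum_{l<i}q_l$, orthogonal to all disturbances used so far, such that the current set $P$ satisfies

$$\Pi_{E_i}P\subseteq\rho_i\mathbb B.\tag{6}$$

This holds initially with $E_0=\mathbb R^p$.

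Let $\theta^1,\dots,\theta^m$ list the vertices of $P$, with repetitions if necessary. Apply Lemma 3(a) to their projections on $E_i$ with $q=q_i$, which (5) permits. The resulting subspace $G$ satisfies

$$\|\Pi_G\theta^j\|\le\rho_i\sqrt{9q_i/(8n_i)}.$$

For each $j$ with $\Pi_G\theta^j\ne0$, in turn, hold the disturbance at $\Pi_G\theta^j/\|\Pi_G\theta^j\|$ until $\beta_k<\delta$. If one of these phases never ends, the theorem is proved, because there are at most $mI\le mp$ phases in total.

Otherwise, let $P'$ be the set at the end of the round, and take $\theta\in P'$. By nesting, $\theta=\sum_j\lambda_j\theta^j$ is a convex combination of the old vertices. Also by nesting, $\theta^\top\Pi_G\theta^j\le\delta\|\Pi_G\theta^j\|$ for every $j$. Hence

$$\|\Pi_G\theta\|^2=\sum_j\lambda_j\theta^\top\Pi_G\theta^j\le\delta\rho_i\sqrt{9q_i/(8n_i)}.$$

Averaging (3) over pairs of vertices with weights $\lambda_j\lambda_{j'}$ gives

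$$\|\Pi_{E_i}\theta\|^2\le\frac{\rho_i^2}8+\frac{n_i}{q_i}\|\Pi_G\theta\|^2\le\frac{\rho_i^2}8+\delta\rho_i\sqrt{\frac{9p}{8q_i}}\le\frac{\rho_i^2}4.$$

Thus (6) holds for $i+1$ with $E_{i+1}=E_i\ominus G$.

Suppose that all rounds end. All disturbances have been orthogonal to $E_I$, so the final set contains $\mathbb B\cap E_I$. Since $\dim E_I\ge p/2$, Lemma 3(b) and (6) give $\rho_I^2\ge\Lambda/(2\pi)>\Lambda/9$. This contradicts the choice of $I$. ∎

**Remark 5.** In Theorem 4, the product $\theta^{*\top}d$ for the final disturbance $d$ is measured at every step, forever. The exact FSS determines it within $\bar e$ after one step, yet the nested polytope never reduces its back-off below $\delta$. The data are not persistently exciting, so this is consistent with the convergence results of [11].

**Remark 6.** A related obstruction holds in the disturbance-free setting of [17]. Let $d_{k+1}=Sd_k$ and $y_{k+1}=\vartheta^\top d_k+u_k$, where $d_0\in\mathbb R^n$ is a unit vector, $n\ge2$, and $(S,\vartheta)$ lies in the unit ball. Every nested $m$-vertex estimator with finite $\alpha$ and $P_0\subseteq R\mathbb B$ satisfies

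$$\log_2(2R)\ge\Big\lfloor\frac{n-2}{560\ln(2m)+2}\Big\rfloor .$$

To see this, take $\vartheta^*=0$. Any orthonormal sequence $a_0=d_0,a_1,\dots$, chosen online, yields states $d_k=(2\sqrt n)^{-k}a_k$ consistent with a matrix $S$ of Frobenius norm at most $1/2$. The projection of $P_k$ on the $\vartheta$ coordinates therefore contains $\frac12\mathbb B\cap\{a_0,\dots,a_k\}^\perp$. By tightness it is orthogonal to $a_0,\dots,a_{k-1}$.

Run the rounds above on these projections, starting from $E_0=a_0^\perp$. In each round, present an orthonormal basis of $G$ followed by one further vector. Then $\Pi_G\vartheta=0$ on the new set, so (3) halves the radius while using at most $560\ln(2m)+2$ dimensions. The radius cannot fall below $1/2$ while one dimension remains.

### 3.2 Construction of estimators

We next show that both terms in (4) are needed.

**Proposition 7.** *Let $1\le b\le p+1$.*

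*(a) There is a polytope $P$ with at most $L5^b$ vertices such that $\mathbb B\subseteq P\subseteq2\sqrt L\,\mathbb B$.*

*(b) Suppose that the data impose linear equations, so that $\Theta_k=\mathbb B\cap\mathcal A_k$ for decreasing affine subspaces $\mathcal A_k$. There is a nested estimator with at most $L^281^b$ vertices such that $P_0\subseteq(8b)^L\mathbb B$ and $P_k\subseteq\mathcal A_k$ for all $k$.*

**Proof.** (a) Split the coordinates into at most $L$ blocks of size at most $b$. The unit sphere of each block has a $1/2$-net with at most $5^b$ points, and twice its convex hull contains the unit ball of the block. The block norms of a point of $\mathbb B$ sum to at most $\sqrt L$. Take $2\sqrt L$ times the convex hull of all the nets.

(b) Process the equations one at a time, skip redundant ones, and write them as homogeneous equations for $(\theta,1)$. This gives subspaces $\mathbb R^{p+1}=E_0\supset E_1\supset\cdots$, where $E_j$ has codimension $j\le p$. Index $j$ belongs to *epoch* $h=\lfloor j/b\rfloor\le L-1$. During this epoch, set

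$$\gamma=\sqrt{8b},\qquad r_i=\sqrt2\,\gamma^{2L-i-h},\qquad V_{i,j}=(E_{hb}\cap F_i)\ominus(E_j\cap F_{i-1}).$$

For $1\le i\le L$ we have $\dim V_{i,j}\le2b$.

Choose an orthonormal basis $\mathcal U_{i,j}$ of $V_{i,j}$ afresh at the start of each epoch. Within an epoch, obtain $\mathcal U_{i,j+1}$ from $\mathcal U_{i,j}$ by appending a unit vector $\nu$ spanning $(E_j\cap F_{i-1})\ominus(E_{j+1}\cap F_{i-1})$, if this space is nonzero. Define

$$Q_{i,j}=E_j\cap r_i\mathrm{Aco}(\mathcal U_{i,j}),\qquad Q_j=\mathrm{Co}\Big(\bigcup_{i=1}^LQ_{i,j}\Big).$$

We first show by induction on $i$ that

$$(r_i/\gamma)(\mathbb B\cap E_j\cap F_i)\subseteq Q_j.\tag{7}$$

The case $i=0$ is trivial. Split a point $\zeta$ of the left side orthogonally as $\zeta'+\zeta''$, with $\zeta'\in V_{i,j}\cap E_j$ and $\zeta''\in E_j\cap F_{i-1}$. In the basis $\mathcal U_{i,j}$, the $\ell_1$ norm of $2\zeta'$ is at most $2\sqrt{2b}\,r_i/\gamma=r_i$, so $2\zeta'\in Q_{i,j}$. Moreover $\|2\zeta''\|\le r_{i-1}/\gamma$, so $2\zeta''\in Q_j$ by induction. This proves (7).

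Two cases are considered to prove $Q_{j+1}\subseteq Q_j$.

**Case (1): $j+1$ starts an epoch.** The radii are divided by $\gamma$, so $Q_{i,j+1}\subseteq Q_j$ by (7).

**Case (2): $j+1$ is in the same epoch.** If no vector is appended, then $Q_{i,j+1}\subseteq Q_{i,j}$. Otherwise write $\zeta\in Q_{i,j+1}$ as $\zeta'+s\nu$, where $\zeta'\in V_{i,j}$ has $\ell_1$ norm at most $r_i-|s|$. Since $\zeta,\nu\in E_j$, also $\zeta'\in E_j$. Thus $\zeta$ lies in the convex hull of $Q_{i,j}$ and $\pm r_i\nu$. The latter two points belong to $Q_j$ by (7) for $i-1$.

Now let $P=\{\theta:(\theta,1)\in Q_j\}$. It satisfies all the equations. It contains the FSS by (7) for $i=L$, because $r_L/\gamma\ge\sqrt2$. Its radius is at most $r_1\le(8b)^L$.

Each vertex of $Q_{i,j}$ is the unique point of $E_j$ in some face of a cross-polytope of dimension at most $2b$. There are at most $9^b$ nonempty faces, so $Q_j$ has at most $L9^b$ vertices. Each vertex of its hyperplane section $P$ arises from a vertex or an edge of $Q_j$, which gives at most $(L9^b)^2$ vertices. ∎

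**Corollary 8.** *Let $p\ge p_0$ and $p^4\le m\le e^p$. For (2) with $\bar e=0$, let $\delta^*(R)$ be the infimum of the offsets of nested estimators with at most $m$ vertices and $P_0\subseteq R\mathbb B$. Then*

$$c\sqrt\Lambda\le\delta^*(R)\le C\sqrt\Lambda\quad\text{if }\ C\sqrt\Lambda\le R\le e^{c\Lambda},$$

$$\delta^*(R)=0\quad\text{if }\ R\ge e^{C\Lambda\ln\ln m}.$$

*The upper bound in the first line is achieved by a polytope that is never updated.*

**Proof.** In the first range we may assume $R\ge2$, so $\log_2(2R)\le\Lambda/4600$ for small $c$. Apply Theorem 4 with $\delta^2=\Lambda/4600$.

For the upper bounds take $b=\lfloor(\ln m)/9\rfloor$. Then $81^b\le\sqrt m$, $L^2\le p^2\le\sqrt m$ and $L=O(\Lambda)$. Proposition 7(a) gives offset at most $2\sqrt L+1$. Proposition 7(b) gives $\beta_k=0$ whenever $d_k$ has occurred before. ∎

## 4 Uncertainty Estimation with General Descriptions

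Facet descriptions, used through duality in [10,11], can store linear equations cheaply and so escape Theorem 4. With bounded noise, an obstruction of the same size reappears.

We say that a polytope has *size* at most $m$ if it is an affine image of a polytope with at most $m$ facets. This includes polytopes with $m$ vertices or $m$ facets, and zonotopes and constrained zonotopes with $m/2$ generators.

### 4.1 Lower bound on the overestimation

A class of sets *shatters* a finite set if it cuts out every subset of it. Its VC dimension is the largest cardinality of a shattered set.

**Theorem 9.** *Let $\mathcal F$ be a family of compact convex subsets of $\mathbb R^p$. Suppose that the images of its members under all linear maps $\mathbb R^p\to\mathbb R^p$ form a class of VC dimension less than an integer $M\ge2$. Put $b=\lceil36\ln M\rceil$ and $\ell=\lfloor p/b\rfloor$. For (2) with $\bar e=1$, every nested $\alpha$-tight estimator with values in $\mathcal F$ satisfies*

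$$\alpha\ge\tfrac12(4/3)^{\ell-1}.$$

**Proof.** Since $\alpha\ge1$, we may assume $\ell\ge1$. The idea is that the estimator must lose some slack in one block of coordinates, and that a thin oblique measurement transfers this loss to the preceding block.

*Step 1: a shape that cannot be represented.* For independent uniform vectors in $\{\pm b^{-1/2}\}^b$, Hoeffding's inequality gives $\Pr(|z_i^\top z_j|>1/3)\le2e^{-b/18}$. Hence there are unit vectors $z_1,\dots,z_M$ with $|z_i^\top z_j|\le1/3$ for $i\ne j$.

For $J\subseteq\{1,\dots,M\}$, let $Z_J$ be the symmetric convex hull of $\{z_j:j\in J\}$ and one third of each coordinate vector. If $j\notin J$, then $z_j^\top z\le2/3$ on $2Z_J$, so $z_j\notin2Z_J$. If every $J$ admitted a linear image of a member of $\mathcal F$ lying between $Z_J$ and $2Z_J$, these images would shatter $M$ points.

There is therefore a full-dimensional symmetric polytope $Z\subset\mathbb R^b$ such that

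$$\text{no linear image $Y$ of a member of $\mathcal F$ satisfies } Z\subseteq Y\subseteq2Z.\tag{8}$$

Write $Z=\{z:g^\top z\le1\text{ for all }g\in\mathcal G\}$ with $\mathcal G$ finite.

*Step 2: available data.* Take $\theta^*=0$. For $\|a\|=1$ and $0\le s\le1$, the values $d_k=a$ and $e_k=s-1$ impose $s-2\le a^\top\theta\le s$. The left inequality is redundant on $\mathbb B$. Thus any polytope that contains $0$ and lies in the current FSS can be made the FSS in finitely many steps. We end each such sequence with the uninformative value $d_k=0$, so that it can be continued freely.

Fix a subspace $E$ of dimension $\ell b$. A *frame* is a linear map $T=(T_1,\dots,T_\ell):\mathbb R^p\to(\mathbb R^b)^\ell$ that is bijective on $E$. Put

$$\Omega(T)=\{\theta\in E:T_j\theta\in Z\text{ for all }j\}.$$

We say that the data are *at $T$* if the FSS equals $\Omega(T)$. This can be arranged for any frame with $\Omega(T)\subseteq\mathbb B$. When the data are at $T$, the current estimate satisfies $P\subseteq P-P\subseteq2\alpha\Omega(T)$. Therefore

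$$Z\subseteq T_jP\subseteq2\alpha Z\qquad\text{for all }j.\tag{9}$$

*Step 3: transfer of the loss.* Let $\kappa_i=2\alpha(3/4)^{\ell-i}$. We prove the following by downward induction on $i$.

> $(\mathrm H_i)$ Data at any frame can be continued to data at a frame with the same first $i$ components, such that $T_iP\subseteq\kappa_iZ$.

Statement $(\mathrm H_\ell)$ follows from (9). Assume $(\mathrm H_{i+1})$, write $\kappa=\kappa_{i+1}$, and fix $g\in\mathcal G$. Continue the data until $T_{i+1}P\subseteq\kappa Z$.

By (8), applied to $(2/\kappa)T_{i+1}P$, there is $z\in Z$ with $(\kappa/2)z\notin T_{i+1}P$. This set is compact, convex and contains $0$. Strict separation therefore gives a vector $f$ with

$$f^\top z=1,\qquad f^\top T_{i+1}\theta\le\kappa/2\quad\text{for all }\theta\in P.$$

For $0<\tau\le1/4$, define a frame $T'$ by changing only component $i+1$:

$$T'_{i+1}=\tau^{-1}\big(T_{i+1}-\tfrac34zg^\top T_i\big).$$

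If $\theta\in\Omega(T')$, then $|g^\top T_i\theta|\le1$, so

$$T_{i+1}\theta=\tfrac34(g^\top T_i\theta)z+\tau T'_{i+1}\theta\in Z.$$

Hence $\Omega(T')\subseteq\Omega(T)$, and the data can be continued to $T'$. Let $P'\subseteq P$ be the new estimate. For $\theta\in P'$, the separating inequality and (9) at $T'$ give

$$\tfrac34g^\top T_i\theta=f^\top T_{i+1}\theta-\tau f^\top T'_{i+1}\theta\le\frac\kappa2+2\alpha\tau\max_{z'\in Z}f^\top z'.$$

Choose $\tau$ so that the last term is at most $\kappa/16$. Then $g^\top T_i\theta\le3\kappa/4=\kappa_i$ on $P'$, and by nesting on all later estimates.

The components $T_1,\dots,T_i$ have not changed. Repeating this construction for every $g\in\mathcal G$ proves $(\mathrm H_i)$. Finally, $(\mathrm H_1)$ and (9) give $Z\subseteq\kappa_1Z$, so $\kappa_1\ge1$. ∎

**Lemma 10.** *For $m\ge p+1$, the polytopes of size at most $m$ in $\mathbb R^p$ form a class that is closed under linear maps and has VC dimension $O(m^3)$.*

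**Proof.** We use the following result of Goldberg and Jerrum [7, Theorem 2.2]. Suppose that a class has $n$ real parameters, and that membership is a Boolean formula in $s$ polynomial equalities or inequalities of degree at most $D$ in the parameters and the point. Then its VC dimension is at most $2n\log_2(8eDs)$.

In slack variables, a polytope of size at most $m$ is $\{z_0+U\xi:\xi\ge0,\ S\xi=h\}$ with $S\in\mathbb R^{m\times m}$. This uses $O(m^2)$ parameters. A point $z$ belongs to it exactly when $(h,z-z_0)$ is a nonnegative combination of linearly independent columns of $\binom SU$. By Cramer's rule, this is decided by the signs of the minors of the augmented matrix. There are at most $2^{3m}$ minors, each of degree at most $m+1$, which gives the bound. Closure under linear maps is immediate. ∎

### 4.2 Construction of the estimator

We now build a nested estimator that nearly attains Theorem 9. It merges nearly identical constraints into a slightly tighter one. The main task is to show that a constraint is tightened only a bounded number of times, however thin the FSS becomes.

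Fix $1\le b\le p+1$ and $0<\epsilon\le1$. Set

$$\eta=\frac{\epsilon}{60b},\qquad\gamma=\frac6\eta,\qquad c_r=1+5\eta(6b-1-r).$$

Let $D_k=\mathrm{Aco}(\Theta_k\times\{1\})$, and define the seminorms

$$|a|_k=\max_{\zeta\in D_k}|a^\top\zeta|,\qquad |a|_{i,k}=\min_{a'\in F_{i-1}}|a-a'|_k\quad(a\in F_i).$$

Both are non-increasing in $k$.

For each level $i=1,\dots,L$, we keep an initially empty list of *anchors* $(a,r)$, consisting of a vector $a\in F_i$ and an integer *rank* $r$. Distances at level $i$ and time $k$ are measured by $|\cdot|_{i,k}$.

**Algorithm 1.** At time $k$, perform Steps 1 and 2 at each level, and then Step 3.

1. While some $a\in F_i$ with $|a|_k\le1$ is farther than $\eta$ from every anchor of rank $0$, insert $(a,0)$.
2. While two anchors of equal rank $r$ are within distance $\eta^2$, delete both. Let $a$ be the older of their vectors, by order of creation in Step 1. If $a$ is farther than $\eta$ from every anchor of rank $r+1$, insert $(a,r+1)$.
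3. Let $Q_k$ consist of all $\zeta\in\operatorname{span}D_k$ with $|a^\top\zeta|\le\gamma^{i-1}c_r$ for every level $i$ and every anchor $(a,r)$ of that level. Output $P_k=\{\theta:(\theta,1)\in Q_k\}$.

Step 1 terminates by total boundedness. Step 2 terminates because each iteration shortens the list.

**Lemma 11.** *All ranks are less than $6b$. After Step 2, each level has at most $6b(3/\eta^2)^b$ anchors.*

**Proof.** Suppose that an anchor $(a_r,r)$ with $r=6b$ is inserted at level $i$. Trace its history backwards. For $j=r,\dots,1$, the anchor $(a_j,j)$ was inserted at some time $t_j$ upon deletion of $(a_j,j-1)$ and a younger anchor $(a_{j-1},j-1)$. Let $s_j$ be the time at which the second of these two entered the list. Let $t_0$ be the creation time of $a_0$, and put $\Delta_j=a_j-a_{j-1}$.

Then $t_{j-1}\le s_j\le t_j$, and all the $a_j$ were created by time $t_0$. The insertion and deletion rules give

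$$|\Delta_j|_{t_0}\le2,\qquad|\Delta_j|_{i,s_j}>\eta,\qquad|\Delta_j|_{i,t_j}\le\eta^2.$$

By the Hahn–Banach theorem, there are linear functionals $f_l$ on $F_i$ with $|f_l(\cdot)|\le|\cdot|_{i,s_l}$ and $f_l(\Delta_l)>\eta$. They vanish on $F_{i-1}$. Hence the vectors $g_j=(f_l(\Delta_j))_{l=1}^r$ span a space of dimension at most $b$. They also satisfy

$$\|g_j\|^2\le4r,\qquad(g_j)_j>\eta,\qquad|(g_j)_l|\le\eta^2\quad(l>j).$$

Put $\Gamma_j=\eta^4I+\sum_{l\le j}g_lg_l^\top$. Then $(\Gamma_{j-1})_{jj}\le r\eta^4$. Since $r\eta\le1/10$, the Cauchy–Schwarz inequality gives

$$\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=1+g_j^\top\Gamma_{j-1}^{-1}g_j>\frac{\eta^2}{r\eta^4}\ge\frac1\eta .$$

Multiplying these inequalities and using the dimension bound yields

$$\eta^{-6b}<\frac{\det\Gamma_r}{\det\Gamma_0}\le(1+4r^2\eta^{-4})^b\le\eta^{-6b},$$

a contradiction.

After Step 2, anchors of equal rank are $\eta^2$-separated in the unit ball of a normed quotient space of dimension at most $b$. There are at most $(3/\eta^2)^b$ of them. ∎

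Merging by rank is in the spirit of [2]. The determinant argument is the one used to bound the eluder dimension of linear functions [13].

**Theorem 12.** *For every system (1), Algorithm 1 is a nested estimator. With $\gamma=360b/\epsilon$, its sets have at most $L\gamma^{2b}$ facets, and it is $(1+\epsilon)\gamma^{L-1}$-tight.*

**Proof.** Every anchor has $|a|_k\le1$ and $c_r\ge1$. Hence $D_k\subseteq Q_k$ and $\Theta_k\subseteq P_k$. By Lemma 11, the number of inequalities is at most $12bL(3/\eta^2)^b\le L\gamma^{2b}$.

When an anchor is deleted, it is within $\eta+\eta^2\le2\eta$ of an anchor of the next rank. Distances do not increase with time, so the following holds after Step 2 at time $k$:

$$\text{each deleted anchor $(a,r)$ is within $2\eta(r'-r)$ of a present anchor $(a',r')$ with $r'>r$.}\tag{10}$$

Together with Step 1, this shows that every $a\in F_i$ with $|a|_k\le1$ is within $12b\eta=\epsilon/5$ of a present anchor.

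*Tightness.* Fix $\zeta\in Q_k$ and put

$$\mu_i=\sup\{|a^\top\zeta|:a\in F_i,\ |a|_k\le1\}.$$

These numbers are finite because $\zeta\in\operatorname{span}D_k$, and $\mu_0=0$.

Suppose that $a,a'\in F_i$ have $|a|_k,|a'|_k\le1$ and are within distance $\sigma\le1$. Choose $a''\in F_{i-1}$ with $|a-a'-a''|_k\le\sigma$. Then $|a''|_k\le3$, so

$$|(a-a')^\top\zeta|\le\sigma\mu_i+3\mu_{i-1}.\tag{11}$$

We claim that $\mu_i\le(1+\epsilon)\gamma^{i-1}$. If this holds for $i-1$, then $3\mu_{i-1}\le\eta\gamma^{i-1}$. The covering property, (11) and $c_0+\eta\le1+\epsilon/2$ give

$$\mu_i\le(1+\epsilon/2)\gamma^{i-1}+\epsilon\mu_i/5,$$

which implies the claim for $i$.

For $i=L$, the claim says that $Q_k\subseteq\alpha D_k$ with $\alpha=(1+\epsilon)\gamma^{L-1}$. Thus every point of $P_k$ equals $\frac{\alpha+1}2\theta'-\frac{\alpha-1}2\theta''$ for some $\theta',\theta''\in\Theta_k$. This proves $\alpha$-tightness.

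*Nesting.* Let $\zeta\in Q_k$, and let $(a,r)$ be an anchor of level $i$ used in $Q_{k-1}$. If it is still present, then $\zeta$ satisfies its constraint. Otherwise (10), (11) and $\mu_i\le2\gamma^{i-1}$ give

$$|a^\top\zeta|\le\gamma^{i-1}\big(c_{r'}+4\eta(r'-r)+\eta\big)\le\gamma^{i-1}c_r.$$

Since $\operatorname{span}D_k\subseteq\operatorname{span}D_{k-1}$, we obtain $Q_k\subseteq Q_{k-1}$. ∎

**Corollary 13.** *Let $\alpha^*(p,m)$ be the infimum of those $\alpha$ for which every system (1) with $p$ parameters admits a nested $\alpha$-tight estimator of size at most $m$. For $p\ge p_0$ and $p^4\le m\le e^p$,*

$$\frac14\exp\Big(\frac{cp}{\ln m}\Big)\le\alpha^*(p,m)\le\exp\Big(\frac{Cp(\ln\ln m)^2}{\ln m}\Big).$$

*The lower bound holds for all $m\ge p+1$. Consequently,*

$$\inf_m\ \max\{m,\alpha^*(p,m)\}=\exp\big(p^{1/2+o(1)}\big).$$

**Proof.** The lower bound follows from Theorem 9 and Lemma 10. For the upper bound, apply Theorem 12 with $\epsilon=1$ and $b=\lfloor\ln m/(5\ln\ln m)\rfloor$. For large $p$, both $L$ and $\gamma^{2b}$ are at most $\sqrt m$, and

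$$\ln\alpha\le\ln2+(p/b)\ln(360b).$$

For the last assertion, use the lower bound when $\ln m\le\sqrt p$, and the upper bound at $m=\lceil e^{\sqrt p}\rceil$. ∎

**Remark 14.** Without nesting, the last quantity in Corollary 13 is at most $p+1$, by Remark 2. The corollary concerns guarantees that are uniform in time and scale: the data in Theorem 9 are long and make the FSS very thin. Theorem 12 bounds the complexity of the set passed to the controller. It uses the exact FSS, and does not bound the estimator's memory or running time.

## 5 Adaptive Model Predictive Control

### 5.1 Adaptive MPC algorithm without nested sets

Nesting serves to certify the previous plan again with the new set. That plan is already safe for the true system, so it can simply be retained. We combine it convexly with a new plan, as is done with stored tubes in [14].

Let $u_k=Kx_k+v_k$ with a fixed gain $K$. For $\mathbf v=(v_0,\dots,v_{N-1})$, put $\mathsf S\mathbf v=(v_1,\dots,v_{N-1},0)$. Let $\mathcal V(x)$ contain those $\mathbf v$ that, extended by zeros, keep the true system in $\mathcal M$ forever from $x$, for all disturbances. Write the constraints of a tube MPC scheme built on a polytope $P$ as

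$$H_P(x)\binom{\mathbf v}{\boldsymbol\sigma}\le h_P(x),\tag{12}$$

where $\boldsymbol\sigma$ collects the tube variables.

**Assumption 15.** If $\theta^*\in P$, then every solution of (12) has $\mathbf v\in\mathcal V(x)$. The inequalities (12) include finite upper and lower bounds on each entry of $\mathbf v$.

The first part is the usual guarantee of a tube with an invariant terminal set. Given a positive definite quadratic cost $J(x,\mathbf v)$, consider the quadratic program

$$\begin{aligned}\mathbb P_k:\quad\min_{\mathbf v,\mathbf v',\boldsymbol\sigma,\lambda}\ \ &J(x_k,\mathbf v)\\ \text{s.t.}\ \ &\mathbf v=(1-\lambda)\mathsf S\mathbf v^*_{k-1}+\mathbf v',\qquad 0\le\lambda\le1,\\ &H_{P_k}(x_k)\binom{\mathbf v'}{\boldsymbol\sigma}\le\lambda h_{P_k}(x_k),\end{aligned}$$

with $\lambda=1$ at $k=0$. The applied input is $u_k=Kx_k+v^*_{0|k}$. After eliminating $\mathbf v$, this problem has one more variable than the original one.

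**Theorem 16.** *Suppose that Assumption 15 holds, $\theta^*\in P_k$ for all $k$, and $\mathbb P_0$ is feasible. Then $\mathbb P_k$ is feasible and $(x_k,u_k)\in\mathcal M$ for all $k$. Its optimal value $J_k^*$ is at most that of the tube MPC problem built on $P_k$ alone at $x_k$.*

*Suppose further that $\mathcal W=\{0\}$ and that a positive definite quadratic form $q$ satisfies*

$$J\big(A(\theta^*)x+B(\theta^*)u,\mathsf S\mathbf v\big)\le J(x,\mathbf v)-q(x,u),\qquad u=Kx+v_0,\tag{13}$$

*for all $(x,\mathbf v)$. Then $\sum_kq(x_k,u_k)\le J_0^*$ and $x_k\to0$.*

**Proof.** For each disturbance sequence, the true trajectory is affine in $\mathbf v$. Hence $\mathcal V(x)$ is convex. Assumption 15 gives $\mathbf v_0^*\in\mathcal V(x_0)$.

Suppose that $\mathbf v^*_{k-1}\in\mathcal V(x_{k-1})$. Then $\mathsf S\mathbf v^*_{k-1}\in\mathcal V(x_k)$, and $(\lambda,\mathbf v',\boldsymbol\sigma)=0$ is feasible for $\mathbb P_k$. Consider any feasible point. If $\lambda=0$, the bounds in (12) force $\mathbf v'=0$. If $\lambda>0$, then $\mathbf v'/\lambda\in\mathcal V(x_k)$. In both cases $\mathbf v\in\mathcal V(x_k)$ by convexity. This proves feasibility and constraint satisfaction by induction.

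Taking $\lambda=1$ gives the comparison of optimal values. Taking $\lambda=0$ and using (13) gives $J^*_{k+1}\le J^*_k-q(x_k,u_k)$. Summation completes the proof. ∎

Condition (13) follows from the matrix inequality used to construct the cost in [17].

### 5.2 Closed-loop comparison

Consider (2) with $\bar e=0$, the constraint $|y|\le\bar y$, and the objective of holding $y$ at $\bar y$. Call a controller *certified* by an estimator if, at each time $k$:

- its input satisfies $|\theta^\top d_k+u_k|\le\bar y$ for all $\theta\in P_k$;
- for every $d\in\mathbb B$, some $u$ satisfies $|\theta^\top d+u|\le\bar y$ for all $\theta\in P_k$.

A tube MPC scheme that enforces the constraint over $P_k$ for at least two prediction steps has both properties.

**Corollary 17.** *Let $\sqrt p\le\bar y\le\frac14\,2^{\Lambda/4600}$.*

*(a) For every deterministic controller certified by a nested estimator with at most $m$ vertices, there is an eventually constant disturbance such that, for $\theta^*=0$, we have $y_k\le\bar y-\sqrt\Lambda/70$ for all large $k$.*

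*(b) Without nesting, there is a controller certified by an estimator with at most $2p$ vertices such that, for every $\theta^*\in\mathbb B$ and every disturbance, $y_{k+1}=\bar y$ for all but at most $p$ values of $k$.*

**Proof.** The second certification property says that all widths of $P_k$ are at most $2\bar y$. Since $0\in P_0$, it follows that $P_0\subseteq2\bar y\mathbb B$. Theorem 4 with $\delta=\sqrt\Lambda/70$ proves (a).

For (b), the FSS is a ball of radius at most one in an affine subspace. Let $P_k$ be a circumscribed regular cross-polytope in that subspace. Its widths are at most $2\sqrt p\le2\bar y$, so the input

$$u_k=\bar y-\max_{\theta\in P_k}\theta^\top d_k$$

is certified. It gives $y_{k+1}=\bar y$ whenever $d_k$ lies in the span of the earlier disturbances. This fails at most $p$ times. ∎

For example, take $\bar y=\sqrt p$ and any polynomial vertex budget. For large $p$, every nested design permanently loses a fraction at least of order $1/\sqrt{\ln p}$ of the admissible output range on some disturbance. A design with $2p$ vertices and no nesting has no offset.

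## 6 Conclusion

We have quantified the worst-case cost of nested parameter sets of fixed complexity. On the system (2), nested vertex descriptions need an initial radius exponential in $p/\ln m$ to improve the offset of non-adaptive control by more than a constant factor. Under bounded noise, the same exponent governs the time-uniform overestimation of general polytopic descriptions. Nearly matching estimators have been constructed in both cases. The efficient and tight polytopic bounds sought in [17] therefore require giving up nesting in general, which tube MPC for linear time-invariant systems can do with one extra variable.

The constants have not been optimized, so the lower bounds describe growth with $p$ and say little about small examples. The factors $\ln\ln m$ and $(\ln\ln m)^2$ between the upper and lower exponents remain open. Randomized estimators and time-varying parameters have not been treated.
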